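# Faithful Federated Learning at the Optimal Rate: Unbiased and Nonnegative VCG Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vickrey–Clarke–Groves (VCG) payments discourage strategic agents from manipulating federated learning, but with $K$ agents they involve $K$ additional optimization problems. Zhang, Wei, and Berry approximate them to within $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations of gradient reports, provided that $\epsilon$ is at least of order $1/K$, the size of the payments themselves. We remove this restriction and determine the optimal complexity. First, we design a randomized mechanism whose payments are exactly unbiased at the trained model, never negative, and all $\epsilon$-accurate with high probability. For $\epsilon=\mathcal O(1/K)$, its payment phase takes

$$\mathcal O\Big(\min\Big\{\frac{\log K}{(K\epsilon)^2},\ \frac{(\log K)^{1/3}}{\epsilon^{2/3}}\Big\}\Big)$$

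expected iterations. Uniformly in $K$, it takes $\mathcal O(\epsilon^{-2/3}\log^{1/3}(1/\epsilon))$. Second, we prove matching lower bounds, including the logarithms, and show that neither deterministic nor broadcast protocols can beat $1/\epsilon$ uniformly in $K$. Because the payments are unbiased, their accuracy no longer limits faithfulness: $\mathcal O(\log(K/\eta))$ expected iterations in total bound the gain from any unilateral manipulation by $\eta$.

## I. Introduction

### A. Motivation

Agents with different data prefer different models, and an agent can pull a federated model toward its own preference by misreporting gradients. The VCG mechanism removes this incentive by charging each agent for the loss it imposes on the others. Computing this charge directly means retraining the model once for every agent.

Zhang, Wei, and Berry [1] observed that removing one of $K$ agents moves the optimal model by only $\mathcal O(1/K)$. Their Faithful Federated Learning (FFL) mechanism starts every retraining from the trained model and accumulates the payment from gradient reports. By their Theorem 1, after $\mathcal O(\log K)$ training iterations, $\mathcal O(1/\epsilon)$ further iterations give all payments to within $\epsilon$.

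Two issues remain.

- **Accuracy.** The theorem requires $\epsilon=\Omega(1/K)$, while the payments are $\mathcal O(1/K)$. It therefore gives no control of their relative error.
- **Incentives.** The payment error enters the faithfulness guarantee as an additive $2\epsilon$, which longer training does not reduce.

These lead to two questions.

**Question 1.** *How many iterations are necessary and sufficient to compute all VCG payments to a prescribed accuracy?*

**Question 2.** *Can a scalable mechanism keep the payment error out of the agents' incentives without ever paying an agent?*

### B. Our Work

We answer both questions under the smoothness and convexity assumptions of [1], using only gradient reports.

- **Optimal payment computation.** Theorem 1 holds for every $K$ and $\epsilon$. It lowers the exponent of $1/\epsilon$ from $1$ to $2/3$.
- **Unbiased and nonnegative payments.** The expected payment equals the VCG charge at the trained model, even if that model was manipulated. No realized payment is negative.
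- **Matching lower bounds.** Theorem 2 shows that our rate is optimal, even among protocols whose payments may be biased or negative.

The table lists the iterations of the payment phase, for fixed problem constants and fixed confidence. Here $c$ is a small constant.

| Accuracy | FFL [1] | This paper |
|---|---|---|
| $\epsilon>c/K$ | $\mathcal O(1/\epsilon)$ if $K\epsilon$ is large enough | $\mathcal O(\log K/(K\epsilon))$ |
| $K^{-3/2}\sqrt{\log K}\le\epsilon\le c/K$ | no guarantee | $\Theta(\log K/(K\epsilon)^2)$ |
| smaller $\epsilon$ | no guarantee | $\Theta(\epsilon^{-2/3}\log^{1/3}K)$ |

As in FFL, an agent receives at most one model and returns at most one gradient per iteration. Unlike FFL, our server is randomized, so we bound the expected number of iterations. It also sends different models to different agents. Theorem 2 shows that both changes are necessary.

## II. Literature Review

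**Faithful Mechanisms.** Distributed implementations of VCG go back to Parkes and Shneidman [2], and Tanaka *et al.* [3] introduced asymptotic incentive compatibility for iterative algorithms. Recent VCG mechanisms for distributed optimization [4], [5] solve $K+1$ problems. The mechanisms of [6], [7] use other payments and address manipulations such as gradient scaling and noise injection. Single-call mechanisms [8], [9] avoid recomputation by perturbing the outcome and issuing random rebates. Unbiased VCG payments that are nonnegative in expectation appear in [10]. *To our knowledge, none of these works improves the iteration bound of [1] or gives a lower bound for that problem.*

**Unbiased Estimation.** We remove bias by sampling one term of a telescoping series, as in Rhee and Glynn [11]. This technique was applied to optimal values by Blanchet, Glynn, and Pei [12], and to minimizers in [12], [13]. Jacob and Thiery [14] studied when unbiased estimators can be nonnegative. Koskela *et al.* [15] obtain nonnegativity for smooth functions of a coin's bias by controlling the terms of the series. We follow the same principle, and control our terms through leave-one-out exchangeability [16] and algorithmic stability [17]. *Our setting additionally requires optimal concentration, without access to function values or exact minimizers.*

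**Optimization and Quadrature.** Our inner solver uses the gradient correction of SVRG [18] and DANE [19]. The exponent $2/3$ comes from stratified integration of Lipschitz functions [20]–[22]. Our lower bound combines Bakhvalov's bump construction [21] with a $K\log K$ bound for identifying $K$ noisy bits, of the kind proved in [23]. *The additional work is to interpolate between sampling agents and stratifying integrals, and to embed $K$ independent hard integrals in one convex learning problem.*

## III. System Model and Problem Formulation

### A. Federated Learning Setup

There are $K\ge2$ agents. Agent $k$ has an empirical risk $F_k:\mathbb R^d\to\mathbb R$. The server minimizes $F=\sum_kp_kF_k$, whose minimizer is $w^o$. As in Theorem 1 of [1], we take $p_k=1/K$, except in Section V-E.

**Assumption 1.** Every $F_k$ is $\mu$-strongly convex and has an $L_g$-Lipschitz gradient.

**Assumption 2.** We have $\|\nabla F_k(w^o)\|\le L_f$ for all $k$, and the initial model satisfies $\|w[0]-w^o\|\le G$.

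The server knows these constants. The gradient bound in [1] holds on a set containing $w^o$, so it is admissible here. We write $\kappa=L_g/\mu$ and assume $\kappa\ge2$, which for upper bounds can be arranged by enlarging $L_g$. The symbol $C_\kappa$ denotes a constant that depends only on $\kappa$ and may change between occurrences.

In one *iteration*, the server sends each agent at most one point, and the agent is asked for its gradient there. A protocol is *broadcast* if all points sent in an iteration coincide.

### B. Mechanism Design

Let $F_{-k}=\sum_{j\ne k}F_j$, with minimizer $w^o_{-k}$. The VCG charge at a model $w$ and the VCG payment are

$$\Pi_k(w)=F_{-k}(w)-\min F_{-k},\qquad \mathcal P_k^{\rm VCG}=\Pi_k(w^o).$$

A mechanism outputs a model $w^*$ and payments $\mathcal P_k^*$. Agent $k$ minimizes the expectation of its overall loss $J_k=F_k(w^*)+\mathcal P_k^*$. The datasets are fixed throughout, and we do not revisit the statistical risk bounds of [1].

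For an accuracy $\epsilon>0$ and a failure probability $\delta\in(0,1)$, define

$$\bar\epsilon=\frac{\mu\epsilon}{48L_f^2},\qquad \rho=K\bar\epsilon,\qquad \Lambda=\ln\frac{6K}{\delta},\qquad \Psi(Q)=\min\{Q,\ K^{2/3}Q^{1/3}\}.$$

The function $\Psi$ is increasing, concave, and subadditive. For $a\ge1$ it satisfies

$$\min\{Q,K\}\le\Psi(Q),\qquad a^{1/3}\Psi(Q)\le\Psi(aQ)\le a\Psi(Q).\tag{1}$$

## IV. Why Is Accuracy of Order $1/K$ Not Enough?

Since $\nabla F_{-k}(w^o)=-\nabla F_k(w^o)$, strong convexity gives

$$0\le \mathcal P_k^{\rm VCG}\le\frac{L_f^2}{2\mu(K-1)}\le\frac{L_f^2}{\mu K}.\tag{2}$$

Theorem 1 of [1] assumes, for a slack parameter $\Delta>0$, that

$$\ln\frac{(L_f+\Delta\mu)^2L_g}{\mu^2K\epsilon}\Big/\ln\frac{L_g}{L_g-\mu}\le\frac{L_g\epsilon K}{2L_f^2}.$$

With $y=\mu K\epsilon/L_f^2$, this implies $\ln(2/y)\le\frac{\kappa y}{2}\ln\frac{\kappa}{\kappa-1}\le y\ln2$, and hence $y\ge1$.

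**Remark 1.** Whenever that theorem applies, its tolerance $\epsilon$ is at least as large as every VCG payment. Resolving the payments requires $\rho$ to be small, since $\rho$ measures the accuracy relative to the bound in (2).

## V. Sampled Faithful Federated Learning

### A. Algorithm and Mechanism Description

Fix an agent $k$ and a model $w$. For $j\neq k$, let $\omega_j=1/(K-1)$ and define

$$g=\sum_{j\ne k}\omega_j\nabla F_j(w),\qquad f_j(x)=F_j(w+x)-F_j(w)+\langle g-\nabla F_j(w),x\rangle .$$

Every $f_j$ satisfies Assumption 1, with $f_j(0)=0$ and $\nabla f_j(0)=g$. Put

$$f=\sum_{j\ne k}\omega_jf_j,\qquad V=-\min f,\qquad U=\|g\|^2/\mu .$$

Then $\Pi_k(w)=(K-1)V$, so it suffices to estimate $V$.

Once the gradients at $w$ are stored, evaluating $\nabla f_j$ costs one report. For a multiset $S$ of agents, let $f_S$ be the average of the $f_j$ over $S$, counted with multiplicity. A *pass* over $S$ evaluates $\nabla f_S$ at one point, and costs at most $\min\{|S|,K\}$ reports. All gradient steps have step size $1/L_g$, and each random draw in a run uses fresh randomness.

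We use two subroutines. The first approximately minimizes $f_S$. The second estimates the remaining optimality gap, and is a randomized form of the incremental payment rule of [1].

> **Solve$(S,\tau)$**, for $0<\tau\le1$.
>
> Set $\lambda=(\tau/\kappa)^{1/8}$, $u=\ln(16K\kappa/\tau)$, $b=\lceil32\kappa^2u/\lambda^2\rceil$, $s=\lceil\kappa\ln(2/\lambda)\rceil$, and $x=0$.
>
> 1. Repeat eight times: draw a multiset $B$ of $b$ independent uniform elements of $S$, and replace $x$ by the result of $s$ gradient steps from $x$ on $\tilde f(y)=f_B(y)+\langle\nabla f_S(x)-\nabla f_B(x),y\rangle$.
> 2. If $\|\nabla f_S(x)\|\le\tau\|g\|$, return $x$.
> 3. Otherwise (*fallback*), return the result of $\lceil\kappa\ln(1/\tau)\rceil$ gradient steps from $0$ on $f_S$.

> **Gap$(S,x)$.**
>
> 1. Draw $I\ge0$ with $\Pr(I=i)=\nu_i=\kappa^{-1}(1-1/\kappa)^i$, and draw $t$ uniformly from $[0,1]$.
> 2. Compute the gradient iterates $y_0=x,y_1,\dots,y_{I+1}$ on $f_S$.
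> 3. Return $\nu_I^{-1}\langle\nabla f_S(y_I+t(y_{I+1}-y_I)),\,y_I-y_{I+1}\rangle$.

Algorithm 1 samples agents, estimates the optimal value of the sampled problem, and corrects the bias caused by sampling. The sample size may exceed $K$. In step 2, an agent drawn $m$ times is queried only $\lceil m^{1/3}\rceil$ times, which produces the rate $\Psi$.

> **Algorithm 1: Estimating $V$ at accuracy $\rho\in(0,1]$.**
>
> Set $\theta=\rho/(16\kappa^2)$, $n_0=18\kappa^2/\theta$, and $n=\lceil\kappa\Lambda/\rho^2+n_0\Lambda\rceil$. Let $j_1,j_2,\dots$ be independent draws from $(\omega_j)$, and let $S_m$ be the multiset of the first $m$ draws.
>
> 1. Compute $x=\mathrm{Solve}(S_n,\theta)$.
> 2. For each $j$ with multiplicity $m_j\ge1$ in $S_n$, let $N_j=\lceil m_j^{1/3}\rceil$. For $1\le i\le N_j$, draw $t_{ji}$ uniformly from $[(i-1)/N_j,\,i/N_j]$. With $\phi_j(t)=\langle\nabla f_j(tx),x\rangle-\mu t\|x\|^2$, set
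> $$Y=-\frac\mu2\|x\|^2-\sum_j\frac{m_j}{nN_j}\sum_{i=1}^{N_j}\phi_j(t_{ji}).$$
> 3. With probability $\theta$, set $Z_1=\mathrm{Gap}(S_n,x)/\theta$. Otherwise set $Z_1=0$.
> 4. Select at most one level $m>n$, choosing $m$ with probability $\pi_m=n_0/(m(m-1))$. These probabilities sum to $n_0/n\le1$. If no level is selected, set $Z_2=0$. Otherwise compute $x'=\mathrm{Solve}(S_m,1/m)$ and set
> $$Z_2=\big[\mathrm{Gap}(S_{m-1},x')-\mathrm{Gap}(S_m,x')\big]/\pi_m .$$
> 5. Return $\hat V=Y+Z_1-Z_2$.

We run Algorithm 1 for all $k$ in a *synchronized* way. In run $k$, the index $j\in\{1,\dots,K-1\}$ stands for agent $k+j$ modulo $K$, and all runs share the same random draws. If one run needs a fallback, the runs that do not need it wait. Apart from fallbacks, the sequence of queried indices depends only on the draws. Thus all runs query the same index at the same time, so they query distinct agents, and one iteration serves all of them.

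> **Algorithm 2: Sampled Faithful Federated Learning (S-FFL).**
>
> *Phase I.* Take $T_1$ gradient steps on $F$ from $w[0]$, using the reported gradients. Output the result $w^*$.
>
> *Phase II.* Let $\rho_+=\max\{1,\rho\}$.
>
> 1. With probability $1-1/\rho_+$, set all payments to zero and stop.
> 2. Collect the gradients at $w=w^*$. Perform the synchronized runs of Algorithm 1 at accuracy $\min\{1,\rho\}$, obtaining $\hat V_1,\dots,\hat V_K$.
> 3. Charge $\mathcal P_k^*=\rho_+(K-1)\max\{0,\hat V_k\}$.

The suggested strategy is to report true gradients. A deviating agent may send any vectors, chosen adaptively and at random. The draws of Phase II are made after $w^*$ is fixed, and run $k$ uses no Phase II report of agent $k$.

### B. Federated Learning Phase

Under truthful reports, gradient descent gives $\|w^*-w^o\|\le Ge^{-T_1/\kappa}$. We choose

$$T_1\ge\kappa\ln\Big(G\max\Big\{\frac{KL_g}{L_f},\frac{4L_f}{\epsilon}\Big\}\Big),\tag{3}$$

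so that $\|w^*-w^o\|\le\min\{L_f/(KL_g),\ \epsilon/(4L_f)\}$.

### C. Payment Computation Phase

The next four statements assume that the queried agents report truthfully. The first three hold for any sampling distribution $(\omega_j)$.

**Lemma 1** (Proof in Appendix B). *The output of $\mathrm{Solve}(S,\tau)$ always satisfies $\|\nabla f_S(x)\|\le\tau\|g\|$. The fallback occurs with probability at most $\tau/(K\kappa)$ and takes at most $\kappa/\tau$ passes. The other steps use at most $9\min\{|S|,K\}+C_\kappa\Psi(\tau^{-1/2}\ln K)$ reports.*

**Lemma 2** (Proof in Appendix B). *The output of $\mathrm{Gap}(S,x)$ has mean $f_S(x)-\min f_S$ and always lies in $[0,\|\nabla f_S(x)\|^2/\mu]$. It takes $\kappa+1$ passes in expectation.*

**Proposition 1** (Proof in Appendix C). *For every $w$, Algorithm 1 satisfies*

$$\mathbb E\hat V=V,\qquad 0\le\hat V\le U,\qquad \Pr\big(|\hat V-V|>3\rho U\big)\le6e^{-\Lambda}.$$

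The key fact is that the correction at level $m$ is $\mathcal O(1/m^2)$ for every realization. It remains small after division by $\pi_m$, and so cannot make the estimate negative.

**Proposition 2** (Proof in Appendix D). *The expected number of iterations of the synchronized runs at accuracy $\rho\le1$ is at most*

$$13\,\Psi(\kappa\Lambda/\rho^2)+C_\kappa\Psi(\Lambda/\rho).$$

*The same bound holds for the expected number of reports in a single run with any $(\omega_j)$, once the gradients at $w$ are stored.*

Let $T$ be the total number of iterations in Phase II. It corresponds to $KT_2$ in [1]. Our main result is the following.

**Theorem 1** (Proof in Appendix E). *Let $K\ge2$, $\epsilon>0$, and $\delta\in(0,1)$ be arbitrary, and let $T_1$ satisfy (3).*

*(a) If the agents other than $k$ are truthful, then $\mathbb E[\mathcal P_k^*\mid w^*]=\Pi_k(w^*)$, whatever agent $k$ does.*

*(b) If all agents are truthful, then $0\le\mathcal P_k^*\le\max\{8L_f^2/(\mu K),\epsilon\}$ always holds, and*

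$$\Pr\Big(\max_k|\mathcal P_k^*-\mathcal P_k^{\rm VCG}|\le\epsilon\Big)\ge1-\delta .$$

*(c) If all agents are truthful, then*

$$\mathbb ET\le\begin{cases}13\,\Psi(\kappa\Lambda/\rho^2)+C_\kappa\Psi(\Lambda/\rho),&\rho\le1,\\ C_\kappa\Psi(\Lambda)/\rho,&\rho>1.\end{cases}\tag{4}$$

*In particular, for $\bar\epsilon\le1$ and every $K$,*

$$\mathbb ET\le C_\kappa\,\bar\epsilon^{\,-2/3}\ln^{1/3}\frac{6}{\bar\epsilon\delta}.\tag{5}$$

### D. Properties

**Proposition 3** (Proof in Appendix F). *Let $\eta=\frac12KL_gG^2e^{-2T_1/\kappa}$. For every $\epsilon$ and $\delta$, S-FFL has the following properties.*

- *Efficiency: under truthful reports, $F(w^*)-F(w^o)\le\eta/K$.*
- *Faithful implementation: if the others are truthful, no deviation lowers $\mathbb EJ_k$ by more than $\eta$.*
- *Voluntary participation: under truthful reports, $\mathbb EJ_k\le F_k(w^o_{-k})+\eta$.*
- *Budget balance: $\mathcal P_k^*\ge0$ for all $k$, all reports, and all draws.*

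The participation benchmark here is the classical one, in which an absent agent receives the others' model. It differs from the comparison with local learning in [1].

**Remark 2.** Take $\epsilon=\Theta(1/K)$ and fix $\delta$. For any target $\eta\in(0,1)$, both phases together take $\mathcal O(\log(K/\eta))$ expected iterations. The gain from manipulation can thus be any inverse power of $K$ within $\mathcal O(\log K)$ iterations. By Section IV, the term $2\epsilon$ in the guarantee of [1] is at least $2L_f^2/(\mu K)$.

### E. Unbalanced Weights

For general weights, the VCG charge is $\Pi_k(w)=\frac{1-p_k}{p_k}V$, where $V$ is defined with $\omega_j=p_j/(1-p_k)$.

**Corollary 1** (Proof in Appendix F). *Suppose $0<p_k\le1/2$ for all $k$, and let (3) hold with $K$ replaced by $1/\min_kp_k$. Then the server can compute nonnegative payments with mean $\Pi_k(w^*)$ that are all $\epsilon$-accurate with probability at least $1-\delta$. The expected number of Phase II reports, averaged over the agents, is at most $1+C_\kappa\Lambda^{1/3}\bar\epsilon^{\,-2/3}$.*

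## VI. Limits of Payment Computation

Call a protocol *$\epsilon$-accurate* if, on every instance satisfying Assumptions 1 and 2 with truthful agents, it outputs all VCG payments to within $\epsilon$ with probability at least $3/4$. It may be adaptive and randomized. Let $T$ be its number of iterations.

**Theorem 2** (Proof in Appendix G). *There are absolute constants $c,\rho_0>0$ with the following property. Let $K\ge2$, $d\ge16\ln K+2$, $\rho\le\rho_0$, and $\kappa'=\min\{\kappa,K/\ln K\}$. Even if $w^o$ is given to the server:*

*(a) Every $\epsilon$-accurate protocol has $\mathbb ET\ge c\,\Psi(\kappa'\ln K/\rho^2)$ on some instance.*

*(b) Every deterministic $\epsilon$-accurate protocol has $T\ge c/\bar\epsilon$ on some instance.*

*(c) Every broadcast $\epsilon$-accurate protocol has $\mathbb ET\ge K/2$ on some instance.*

To compare the two theorems, take $\delta=1/4$, so that $\Lambda\le6\ln K$.

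1. *The dependence on $K$ and $\epsilon$ is optimal.* For fixed $\kappa$, part (a) matches (4) for all $K$ and all $\rho\le\rho_0$. Choosing $K=\lfloor\bar\epsilon^{\,-1/2}\rfloor$ shows that (5) is also tight.
2. *The leading term is optimal in $\kappa$.* By (1), the second term of (4) is at most $C_\kappa\rho^{1/3}$ times the first. Hence the bounds agree up to an absolute constant when $\kappa\le K/\ln K$ and $\rho$ is small enough in terms of $\kappa$.
3. *Randomization and individual queries are both needed.* Part (b), and part (c) with $K=\lfloor\rho_0/\bar\epsilon\rfloor$, exclude a uniform bound of $o(1/\epsilon)$ if either is given up.

## VII. Conclusions

We have determined the iteration complexity of computing all VCG payments from gradient reports. The optimal rate is attained by unbiased, nonnegative payments, so the only remaining incentive to deviate comes from the training error.

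Several questions remain open. The lower bound concerns gradient reports in dimension at least logarithmic in $K$, and richer messages or fixed dimension may allow faster protocols. We have not optimized the dependence on $\kappa$ in the lower-order term. Finally, we make no differential privacy claim, and individual queries do not combine directly with the secure aggregation used in [1].

## Appendix

### A. Standard Facts

Let $\Phi$ satisfy Assumption 1. The map $\nabla\Phi-\frac{L_g+\mu}2\mathrm{id}$ is $\frac{L_g-\mu}2$-Lipschitz, which is a rearrangement of [24, Theorem 2.1.12]. This and strong convexity give the following.

- **(F1)** $\mu\|x-y\|\le\|\nabla\Phi(x)-\nabla\Phi(y)\|\le L_g\|x-y\|$, and $\Phi(x)-\min\Phi\le\|\nabla\Phi(x)\|^2/(2\mu)$.
- **(F2)** The gradient step is a $(1-1/\kappa)$-Lipschitz map. It therefore contracts both the distance to the minimizer and the gradient norm by this factor.
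- **(F3)** The difference of two such functions has an $L_g$-Lipschitz gradient. In particular, $\|\nabla f_j(x)-\nabla f_S(x)\|\le L_g\|x\|$, and likewise with $f$ in place of $f_S$.

For $u>0$, each of the following bounds fails with probability at most $2e^{-u}$.

- **Hoeffding.** A sum of independent variables with ranges of lengths $c_i$ is within $(u\sum_ic_i^2/2)^{1/2}$ of its mean.
- **Bernstein.** The average of $n$ i.i.d. variables in $[0,A]$ with variance at most $v$ is within $\sqrt{2vu/n}+2Au/(3n)$ of its mean.
- **Pinelis** [25, Theorem 3.5]. The average of $n$ independent mean-zero vectors of Euclidean norm at most $A$ has norm at most $A\sqrt{2u/n}$.

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* The output guarantee follows from the test in step 2 and, for the fallback, from (F2). The fallback takes at most $\kappa\ln(1/\tau)+1\le\kappa/\tau$ passes.

Let $x_S$ minimize $f_S$. Condition on the point $x$ at the start of a repetition, and let $D=\|x-x_S\|$. The vector $\nabla\tilde f(x_S)$ is the average over $j\in B$ of

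$$\nabla(f_j-f_S)(x_S)-\nabla(f_j-f_S)(x).$$

These vectors are independent and have mean zero. By (F3), their norms are at most $L_gD$. By Pinelis's inequality, except with probability $2e^{-u}$,

$$\|\nabla\tilde f(x_S)\|\le L_gD\sqrt{2u/b}\le\mu\lambda D/4 .$$

The minimizer of $\tilde f$ is then within $\lambda D/4$ of $x_S$, and within $5D/4$ of $x$. After $s$ steps, the distance to $x_S$ is at most $\frac\lambda2\cdot\frac{5D}4+\frac{\lambda D}4\le\lambda D$.

Initially $D\le\|g\|/\mu$. So, except with probability $16e^{-u}=\tau/(K\kappa)$, the final distance is at most $\lambda^8\|g\|/\mu=\tau\|g\|/L_g$, and the test succeeds.

Steps 1 and 2 use nine passes over $S$ and $8s$ passes over multisets of size $b$. By (1), $s\min\{b,K\}\le\Psi(s^3b)$. The cost bound follows from

$$s^3b\le C_\kappa\tau^{-1/4}\ln^3(2/\tau)\ln(2K/\tau)\le C_\kappa\tau^{-1/2}\ln K .\qquad\blacksquare$$

*Lemma 2.* Given $I=i$, the inner product has mean $f_S(y_i)-f_S(y_{i+1})$ over $t$. These differences sum to $f_S(x)-\min f_S$.

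Write $a=\nabla f_S(y_i)$. The inner product equals $\langle\nabla f_S(y_i-ta/L_g),a\rangle/L_g$. By smoothness and convexity, it lies between $(1-t)\|a\|^2/L_g$ and $\|a\|^2/L_g$. By (F2), $\|a\|\le(1-1/\kappa)^i\|\nabla f_S(x)\|$. Dividing by $\nu_i$ gives the stated range.

The number of passes is $I+2$, and $\mathbb EI=\kappa-1$. $\blacksquare$

### C. Proof of Proposition 1

Write $V(S)=-\min f_S$ and $v_m=\mathbb EV(S_m)$. Let $x^o$ minimize $f$. By (F1) and (F3),

$$\|x^o\|\le\|g\|/\mu,\qquad\|\nabla f_j(x^o)\|\le\kappa\|g\|.\tag{6}$$

Since $\nabla f_{S_n}(0)=g$, Lemma 1 and (F1) give

$$(1-\theta)\|g\|/L_g\le\|x\|\le(1+\theta)\|g\|/\mu .\tag{7}$$

**Step 1: The corrections are always small.** Lemmas 1 and 2 give $0\le Z_1\le\theta U$.

Suppose level $m$ is selected. As in (7), $\|x'\|\le2\|g\|/\mu$. We have the identity

$$f_{S_{m-1}}=f_{S_m}+\frac{f_{S_m}-f_{j_m}}{m-1}.\tag{8}$$

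Together with (F3), it yields

$$\|\nabla f_{S_{m-1}}(x')\|\le\frac{\|g\|}m+\frac{2\kappa\|g\|}{m-1}\le\frac{3\kappa\|g\|}{m-1}.$$

By Lemma 2, both outputs of Gap in step 4 are nonnegative and at most

$$\frac{9\kappa^2U}{(m-1)^2}\le\frac{18\kappa^2U}{m(m-1)}=\theta U\pi_m .$$

Hence $|Z_2|\le\theta U$.

**Step 2: Range.** By strong convexity, each $\phi_j$ is nondecreasing. Replacing all $t_{ji}$ by $1$, and then by $0$, gives

$$\frac\mu2\|x\|^2-\langle\nabla f_{S_n}(x),x\rangle\le Y\le-\langle g,x\rangle-\frac\mu2\|x\|^2\le\frac U2 .$$

By (7), $\|x\|\ge15\|g\|/(16L_g)$, so $\|\nabla f_{S_n}(x)\|\le\theta\|g\|\le\mu\|x\|/15$. Therefore

$$Y\ge\tfrac{13}{30}\mu\|x\|^2\ge\frac U{4\kappa^2}\ge\theta U .$$

With Step 1, this gives $0\le\hat V\le U/2+2\theta U\le U$.

**Step 3: Mean.** Since $\int_0^1\phi_j=f_j(x)-\frac\mu2\|x\|^2$, we have $\mathbb E[Y\mid S_n,x]=-f_{S_n}(x)$. Lemma 2 then gives $\mathbb E[Y+Z_1]=v_n$.

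Condition on the selection of level $m$, which is independent of the sample. The point $x'$ depends only on the multiset $S_m$ and on fresh randomness. By exchangeability, given $(S_m,x')$, the last draw $j_m$ is a uniform element of $S_m$. So (8) gives $\mathbb Ef_{S_{m-1}}(x')=\mathbb Ef_{S_m}(x')$. By Lemma 2, the difference of the two outputs of Gap has mean

$$\mathbb E\big[f_{S_{m-1}}(x')+V(S_{m-1})-f_{S_m}(x')-V(S_m)\big]=v_{m-1}-v_m .$$

The vectors $\nabla f_{j_i}(x^o)$ are independent with mean zero. Thus (F1) and (6) give

$$0\le v_m-V=\mathbb E\big[f_{S_m}(x^o)-\min f_{S_m}\big]\le\frac{\kappa^2U}{2m}.$$

As $Z_2$ is bounded, $\mathbb EZ_2=\sum_{m>n}(v_{m-1}-v_m)=v_n-V$. Therefore $\mathbb E\hat V=V$.

**Step 4: Concentration.** Decompose the error as

$$\begin{aligned}\hat V-V={}&[Y+f_{S_n}(x)]+[f(x^o)-f_{S_n}(x^o)]+[f_{S_n}(x^o)-\min f_{S_n}]\\&+[Z_1-(f_{S_n}(x)-\min f_{S_n})]-Z_2 .\end{aligned}$$

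By Step 1 and (F1), each of the last two terms has absolute value at most $\theta U$.

For the first term, condition on $(S_n,x)$. Let $d_{ji}$ be the increase of $\phi_j$ over its $i$th interval. Then $0\le d_{ji}\le L_g\|x\|^2/N_j$, and the corresponding summand of $Y$ has a range of length $c_{ji}=m_jd_{ji}/(nN_j)$. Using $N_j^3\ge m_j$ and (7),

$$\sum_{j,i}c_{ji}^2\le\frac{L_g\|x\|^2}n\sum_j\frac{m_j}n\big(\phi_j(1)-\phi_j(0)\big)\le\frac{L_g\|x\|^2}n\langle\nabla f_{S_n}(x)-g,x\rangle\le\frac{(1+\theta)^4\kappa U^2}n .$$

Since $(1+\theta)^4\le2$, Hoeffding's inequality bounds the first term in absolute value by $U\sqrt{\kappa\Lambda/n}\le\rho U$.

For the second term, the variables $f_{j_i}(x^o)-\langle g,x^o\rangle$ lie in $[0,\kappa U/2]$ by (6). Their mean is at most $U$, because $f(x^o)\le0$. Their variance is thus at most $\kappa U^2/2$. Bernstein's inequality bounds this term in absolute value by $U\sqrt{\kappa\Lambda/n}+\kappa U\Lambda/(3n)\le4\rho U/3$.

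For the third term, Pinelis's inequality, (6), and (F1) give the bound $\kappa^2U\Lambda/n\le\theta U$.

With probability at least $1-6e^{-\Lambda}$ all three bounds hold, and then $|\hat V-V|\le(7\rho/3+3\theta)U\le3\rho U$. $\blacksquare$

### D. Proof of Proposition 2

By Lemma 1 and a union bound, a synchronized call of Solve needs a fallback in some run with probability at most $\tau/\kappa$. Fallbacks therefore add at most one pass in expectation. The expected cost of the call is at most

$$10\min\{|S|,K\}+C_\kappa\Psi(\tau^{-1/2}\ln K).$$

We now bound the four steps of Algorithm 1. Step 1 costs at most $10\Psi(n)+C_\kappa\Psi(\Lambda/\rho)$.

Step 2 costs $\sum_jN_j\le2\sum_jm_j^{1/3}\le2\Psi(n)$. Here we used $m_j^{1/3}\le m_j$ and Hölder's inequality $\sum_jm_j^{1/3}\le K^{2/3}n^{1/3}$.

Step 3 costs at most $\theta(\kappa+1)\min\{n,K\}\le\Psi(n)$.

Step 4 costs at most $C_\kappa\sum_{m>n}\pi_m[\min\{m,K\}+\Psi(\sqrt m\ln K)]$. Splitting the sum at $m=K$, and using $\sum_m\pi_m\le1$, gives

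$$\sum_{m>n}\pi_m\min\{m,K\}\le\min\{K,\ n_0(2+\ln K)\}.$$

By (1) and $n\ge n_0$,

$$\sum_{m>n}\pi_m\Psi(\sqrt m\ln K)\le\Psi(\sqrt{n_0}\ln K)\sum_{m>n}\frac{2\sqrt{n_0}}{m^{3/2}}\le4\Psi(\sqrt{n_0}\ln K).$$

Since $n_0=288\kappa^4/\rho$, both sums are at most $C_\kappa\Psi(\Lambda/\rho)$.

Finally, subadditivity gives $\Psi(n)\le\Psi(\kappa\Lambda/\rho^2)+C_\kappa\Psi(\Lambda/\rho)$. Uniformity of $(\omega_j)$ was needed only for synchronization, so the count also applies to a single run with any distribution. $\blacksquare$

### E. Proof of Theorem 1

(a) Run $k$ uses only reports of other agents. By Proposition 1, $\hat V_k\ge0$ and $(K-1)\mathbb E[\hat V_k\mid w^*]=\Pi_k(w^*)$. The factor $\rho_+$ cancels the probability $1/\rho_+$ of performing the runs.

(b) By (3), $\|\nabla F_{-k}\|\le2L_f$ on the segment from $w^o$ to $w^*$. Hence

$$|\Pi_k(w^*)-\mathcal P_k^{\rm VCG}|\le\frac\epsilon2,\qquad(K-1)U\le\frac{4L_f^2}{\mu(K-1)}\le\frac{8L_f^2}{\mu K}=\frac\epsilon{6\rho}.\tag{9}$$

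The range of $\mathcal P_k^*$ follows from $\hat V_k\le U$.

If $\rho\le1$, Proposition 1 gives $|\mathcal P_k^*-\Pi_k(w^*)|\le\epsilon/2$ except with probability $6e^{-\Lambda}=\delta/K$. A union bound over $k$ proves the claim, and needs no independence between runs. If $\rho>1$, then (2) and (9) place both $\mathcal P_k^*$ and $\mathcal P_k^{\rm VCG}$ in $[0,\epsilon]$.

(c) Proposition 2 gives (4), with the iteration that collects the gradients at $w^*$ absorbed into the term containing $C_\kappa$.

For (5), let $\Lambda_0=\ln(6/(\bar\epsilon\delta))\ge1$, so that $\Lambda=\Lambda_0+\ln\rho$. If $\rho\le1$, then

$$\mathbb ET\le C_\kappa\Psi(\Lambda/\rho^2)\le C_\kappa\bar\epsilon^{\,-2/3}\Lambda_0^{1/3}.$$

If $\rho>1$, then $\Psi(\Lambda)/\rho\le\bar\epsilon^{\,-2/3}(\Lambda/\rho)^{1/3}$, and $\Lambda\le\rho\Lambda_0$. $\blacksquare$

### F. Proofs of Proposition 3 and Corollary 1

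*Proposition 3.* Efficiency follows from smoothness and Section V-B.

Suppose agent $k$ plays any strategy while the others are truthful, and let $w'$ be the resulting model. By Theorem 1(a),

$$\mathbb EJ_k=K\,\mathbb EF(w')-\min F_{-k}\ge KF(w^o)-\min F_{-k}.$$

Truthful reporting attains this lower bound to within $\eta$, which proves faithfulness. The lower bound is at most $KF(w^o_{-k})-F_{-k}(w^o_{-k})=F_k(w^o_{-k})$, which proves voluntary participation. Budget balance holds by construction. $\blacksquare$

*Corollary 1.* Collect the gradients at $w^*$ once. Then perform Phase II separately for each $k$, with $\omega_j=p_j/(1-p_k)$, with $\rho_k=\bar\epsilon/p_k$ in place of $\rho$, and with $(1-p_k)/p_k$ in place of $K-1$.

For $w$ on the segment from $w^o$ to $w^*$, we have $\|g\|\le2p_kL_f/(1-p_k)$. Hence $\|\nabla\Pi_k\|\le2L_f$ on this segment, and

$$\frac{1-p_k}{p_k}U\le\frac{8p_kL_f^2}\mu=\frac\epsilon{6\rho_k}.$$

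Also $\mathcal P_k^{\rm VCG}\le p_kL_f^2/\mu$. These estimates replace (9) and (2), and the proofs of Theorem 1(a) and (b) apply unchanged.

By Proposition 2, run $k$ uses at most $C_\kappa K^{2/3}\Lambda^{1/3}\rho_k^{-2/3}$ expected reports, whether or not $\rho_k\le1$. Sum over $k$ and use $\sum_kp_k^{2/3}\le K^{1/3}$. $\blacksquare$

### G. Proof of Theorem 2

Decreasing $L_g$ only shrinks the class of instances, and $K/\ln K>2$. We may therefore assume $2\le\kappa\le K/\ln K$, so that $\kappa'=\kappa$.

**Step 1: A quadratic instance.** We first choose unit vectors $e_1,\dots,e_K$ with sum zero and pairwise distances at least $1$.

Draw $\lfloor K/2\rfloor$ independent normalized sign vectors in $\mathbb R^{d-2}$. A given pair has an inner product exceeding $1/2$ in absolute value with probability at most $2e^{-(d-2)/8}\le2/K^2$. So some choice has no such pair. Take these vectors and their negatives. If $K$ is odd, replace one antipodal pair by three unit vectors at angles of $120^\circ$ in the last two coordinates.

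Set $\sigma=(L_g-\mu)/2$, $h=\lceil2K/\kappa\rceil$, and $q=h-1$. Since $1<2K/\kappa\le K$,

$$2\le h\le\min\{K,4K/\kappa\},\qquad q\ge h/2\ge K/\kappa\ge\ln K,\qquad L_g/4\le\sigma\le L_g/2 .$$

Call the first $h$ agents *stiff*. Let $\mu_j=\mu+\sigma$ for stiff agents and $\mu_j=\mu$ for the others, so that $\sum_j\mu_j\le3K\mu$. Define

$$F_j^0(w)=\frac{\mu_j}2\|w\|^2+L_f\langle e_j,w\rangle .$$

The global minimizer is $0$. The minimizer without agent $k$ is $z_k=L_fe_k/\sum_{j\ne k}\mu_j$. Let $\mathcal P_k^0$ be the VCG payments of this instance.

Put $r=L_f/(15K\mu)$, so that $\|z_k\|\ge5r$. The identity $\|se_k-te_l\|^2=(s-t)^2+st\|e_k-e_l\|^2$ gives $\|z_k-z_l\|\ge5r$ for $k\ne l$. The balls of radius $2r$ around the $z_k$ are therefore disjoint and do not contain $0$.

**Step 2: Hidden signs.** Fix an integer $N\ge1$ and let $a=\sigma r^2/(4N^2)$. Divide $[r,2r]$ into $N$ equal intervals. Let $\psi_i$ be the continuously differentiable function that equals $a$ to the left of the $i$th interval and $0$ to its right, with second derivative $-\sigma$ on the first half of the interval and $+\sigma$ on the second half.

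For each $k$, fix a set $A_k$ of $q$ stiff agents other than $k$. Given signs $\xi_{kji}\in\{\pm1\}$, define

$$F_j(w)=F_j^0(w)+\sum_{k:\,j\in A_k}\ \sum_{i=1}^N\xi_{kji}\,\psi_i(\|w-z_k\|).$$

The gradients of the added terms are continuous, and they vanish outside pairwise disjoint open shells. Away from finitely many spheres, the Hessian of an added term at radius $s$ has eigenvalues $\pm\psi_i''(s)$ and $\pm\psi_i'(s)/s$. These are at most $\sigma$ in absolute value. So the perturbation has a $\sigma$-Lipschitz gradient. Only stiff agents are perturbed, so Assumption 1 holds.

The gradients at $0$ and at every $z_k$ are unchanged. Thus $w^o=0$, Assumption 2 holds with $w[0]=0$, and $z_k$ still minimizes $F_{-k}$. These instances also fit the data model of [1]: give each agent one sample whose label selects its function from this finite family.

Call the $R=qN$ signs with first index $k$ *block $k$*, and let $\Xi_k$ be their sum. Since $\sigma q\ge K\mu/4$, we obtain, with $c_1=4\cdot10^5$,

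$$\mathcal P_k^{\rm VCG}=\mathcal P_k^0-a\,\Xi_k,\qquad aR\ge\frac{L_f^2}{3600\,\mu KN}>\frac{2\epsilon}{c_1\rho N}.\tag{10}$$

A report from a stiff agent depends on at most one sign, whose index is determined by the query. Other reports depend on no sign. Every protocol can therefore be simulated by an algorithm that reads at most $h$ signs per iteration.

**Step 3: Proof of (a).** Choose

$$N=\Big\lceil\Big(\frac{40\ln K}{c_1^2\rho^2q}\Big)^{1/3}\Big\rceil,\qquad\gamma=c_1\rho N .$$

Then $\gamma^2R\ge40\ln K$ and $\gamma aR>2\epsilon$. Moreover,

$$\gamma\le2\max\big\{c_1\rho,\ (40c_1\rho\ln K/q)^{1/3}\big\}.\tag{11}$$

Since $q\ge\ln K$, a small enough absolute constant $\rho_0\le1/c_1$ ensures $\gamma\le1/2$.

Draw $\beta$ uniformly from $\{\pm1\}^K$. Given $\beta$, draw all signs independently, with mean $\gamma\beta_k$ in block $k$. The one-sided Hoeffding inequality gives

$$\Pr(\beta_k\Xi_k\le\gamma R/2)\le e^{-\gamma^2R/8}\le K^{-5}.$$

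From the protocol's outputs $\hat{\mathcal P}_k$, define $\hat\beta_k=\mathrm{sign}(\mathcal P_k^0-\hat{\mathcal P}_k)$. By (10),

$$p:=\Pr(\hat\beta=\beta)\ge3/4-K^{-4}\ge2/3 .$$

We may assume that $\mathbb ET$ is finite on every instance. Let $\mathbb Q_\beta$ be the law, given $\beta$, of the algorithm's random draws and the signs it reads. Let $R_k$ be the number of distinct signs it reads in block $k$, and let $\beta^k$ be $\beta$ with coordinate $k$ flipped. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb Q_\beta\|\mathbb Q_{\beta^k})=\mathbb E_\beta[R_k]\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2\,\mathbb E_\beta[R_k].$$

Let $p'$ be the average of $\mathbb Q_{\beta^k}(\hat\beta=\beta)$ over $\beta$ and $k$. It equals the average of $\mathbb Q_\beta(\hat\beta=\beta^k)$. For fixed $\beta$ these are $K$ disjoint error events, so $p'\le(1-p)/K\le1/(3K)$.

Apply the data processing inequality to the event $\{\hat\beta=\beta\}$, and average over $\beta$ and $k$. The binary relative entropy $\mathrm{kl}$ is jointly convex, and $\sum_kR_k\le hT$. Hence

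$$\frac{3\gamma^2h\,\mathbb ET}K\ge\mathrm{kl}(p,p')\ge\mathrm{kl}\Big(\frac23,\frac1{3K}\Big)\ge\frac23\ln(2K)-\frac13\ln3\ge\frac23\ln K .$$

Since $h\le4K/\kappa$, we get $\mathbb ET\ge\kappa\ln K/(18\gamma^2)$. Substituting (11) and $q\ge K/\kappa$ yields

$$\mathbb ET\ge c\min\Big\{\frac{\kappa\ln K}{\rho^2},\ K^{2/3}\Big(\frac{\kappa\ln K}{\rho^2}\Big)^{1/3}\Big\}.$$

This holds on average over the instances, and hence for at least one of them.

**Step 4: Proof of (b).** Take $N=\lfloor1/(c_1\rho)\rfloor\ge1$, so that $aR>2\epsilon$ by (10). Run the protocol on the instance with all signs positive. Suppose it reads at most half of some block. Flipping the unread signs of that block changes one payment by at least $aR$ and leaves the output unchanged, which contradicts accuracy. Hence $hT\ge KR/2$, and

$$T\ge\frac{KN}4\ge\frac1{8c_1\bar\epsilon}.$$

**Step 5: Proof of (c).** Take $N=1$, so that again $aR>2\epsilon$. Set all signs of block $k$ equal to $\beta_k$, where $\beta$ is uniform. A broadcast point lies in at most one ball, so an iteration reveals at most one $\beta_k$.

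If the protocol stops after fewer than $K$ iterations, some $\beta_k$ is still uniform given the transcript. The conditional probability of success is then at most $1/2$. Accuracy therefore requires $\Pr(T\ge K)\ge1/2$, and so $\mathbb ET\ge K/2$ on some instance. $\blacksquare$
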